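\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dasc}{dasc}
\DeclareMathOperator{\ddes}{ddes}
\DeclareMathOperator{\pix}{pix}
\DeclareMathOperator{\st}{st}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Des}{\mathfrak{D}}

\title{Short proofs for desarrangements: statistics and pattern avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Desarrangements are the permutations whose longest decreasing prefix has even
length. Bsila, Cox, Hugo, Styron, and Zhuang counted them by descents, peaks,
valleys, double ascents, and double descents, and enumerated those that avoid
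any given set of patterns of length 3. We give simpler proofs of both results.
All five generating functions come from one linear identity, proved by summing
two geometric progressions and used at the two roots of a quadratic. The pattern
avoidance results come from inserting or deleting one or two letters, with no
generating functions.
\end{abstract}

\section{Introduction}

We regard a permutation in $\Sym_n$ as a word $\pi=\pi_1\pi_2\cdots\pi_n$ on the
letters $1,\dots,n$, and write $|\pi|=n$. A position $i<n$ with
$\pi_i>\pi_{i+1}$ is a \emph{descent}, and $\des(\pi)$ is the number of descents.
Every other position, including the last, is an \emph{ascent}. The first ascent
$m(\pi)$ is therefore the length of the longest decreasing prefix of $\pi$; for
the empty permutation we put $m(\pi)=0$. We call $\pi$ a \emph{desarrangement}
when $m(\pi)$ is even, and write $\Des_n$ for the set of desarrangements of
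length $n$. These notions depend only on the relative order of the letters, and
we use them for other words as well.

D\'esarm\'enien \cite{Des} defined desarrangements and showed that they are
equinumerous with derangements. The relationship between the two families was
developed by D\'esarm\'enien and Wachs \cite{DW} and by Foata and Han \cite{FH}.
More recently, Bsila, Cox, Hugo, Styron, and Zhuang \cite{BCHSZ} obtained two main
results on desarrangements, one on statistics and one on pattern avoidance. A
conjecture from their paper has since been settled by Dong and Xu \cite{DX} and by
Henke, Stephens, and Zhuang \cite{HSZ}. Those papers revisit some of the
avoidance classes, but we know of no other proof of either main result as a
whole. We reprove both in full.

The first result concerns $\des$ and four related statistics. A letter with a
neighbor on each side is
\begin{itemize}
\item a \emph{peak} if both neighbors are smaller, and a \emph{valley} if both are
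larger;
\item a \emph{double ascent} if the three letters increase, and a \emph{double
descent} if they decrease.
\end{itemize}
Their numbers are denoted by $\pk$, $\val$, $\dasc$, and $\ddes$. For each of the
five statistics, \cite{BCHSZ} gives a closed form for
\[
D^{\st}(t,x):=\sum_{n\ge0}\sum_{\pi\in\Des_n}t^{\st(\pi)}\frac{x^n}{n!}.
\]
The proofs there use a differential equation, three known generating functions
over $\Sym_n$, and Zhuang's matrix version \cite{Zh} of Gessel's run theorem
\cite{Ge}. In Section~\ref{s-stat}, one elementary identity, Lemma~\ref{l-cut},
replaces all of these. Its ingredients have precedents. Cancellation within a run
is also the mechanism behind the run theorem, our quadratic is a shift of the one
in the formula of Carlitz and Scoville \cite{CS} for $\Sym_n$, and substituting
both roots is the usual step of the kernel method. No result from these sources
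is assumed.

The second result concerns patterns. A permutation \emph{avoids} $\sigma$ if none
of its subsequences has its letters in the same relative order as $\sigma$. Let
$\Sym_n(\Pi)$ and $\Des_n(\Pi)$ consist of the permutations and desarrangements of
length $n$ that avoid all members of $\Pi$, and let $s_n(\Pi)$ and $d_n(\Pi)$ be
their sizes. In \cite{BCHSZ}, the numbers $d_n(\Pi)$ are found for all
$\Pi\subseteq\Sym_3$ in nineteen theorems and five propositions. In
Section~\ref{s-pa}, we sort the sets $\Pi$ by which of $213$, $312$, and $321$
they contain. One recurrence then settles sixteen sets at once, a second settles
the three sets counted by the Fine numbers, and the remaining cases take a few
lines each. Several of the maps involved appear in \cite{BCHSZ} for particular
sets; we prove what we need and credit them where they occur. The only outside
input is Simion and Schmidt's list of the numbers $s_n(\Pi)$ \cite{SS}, on which
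\cite{BCHSZ} also relies.

\section{Counting by statistics}\label{s-stat}

We shall prove the following, which comprises Theorems 2.1, 2.2, and 2.4 of
\cite{BCHSZ}.

\begin{thm}\label{t-five}
Let $\alpha=\sqrt{(t+3)(t-1)}$ and $\beta=\sqrt{1-t}$. Then
\begin{align}
D^{\des}(t,x)&=\frac{(1-t)(1-2t-e^{-tx}+e^{(t-1)x})}{(1-2t)(e^{(t-1)x}-t)},\tag{a}\\
D^{\pk}(t,x)&=1-\frac1t+\frac{\beta e^{-x}}{t(\beta\cosh\beta x-\sinh\beta x)},\tag{b}\\
D^{\val}(t,x)&=\frac{\beta e^{-x}}{\beta-\tanh\beta x},\tag{c}\\
D^{\dasc}(t,x)&=\frac{e^{-x}\bigl((2-t)\alpha\cosh\frac{\alpha x}2-t(1-t)\sinh\frac{\alpha x}2\bigr)+(1-t)\alpha e^{(1-t)x/2}}
{(3-2t)\bigl(\alpha\cosh\frac{\alpha x}2-(1+t)\sinh\frac{\alpha x}2\bigr)},\tag{d}\\
D^{\ddes}(t,x)&=\frac{2t(1-t)\alpha\cosh\frac{\alpha x}2+2(1-2t+t^3)\sinh\frac{\alpha x}2-\alpha e^{(1-3t)x/2}}
{(2t(1-t)-1)\bigl(\alpha\cosh\frac{\alpha x}2-(1+t)\sinh\frac{\alpha x}2\bigr)}.\tag{e}
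\end{align}
\end{thm}

\subsection{Cutting off a decreasing suffix}

Let $p,a,b$ be indeterminates, and give a word the weight
$w=p^{\pk}a^{\dasc}b^{\ddes}$. We pad a desarrangement with the letters $\infty$
and $0$ in two ways, and define the formal power series
\[
U:=\sum_{n\ge1}\sum_{\pi\in\Des_n}w(\infty\,\pi\,\infty)\frac{x^n}{n!}
\qquad\text{and}\qquad
V:=\sum_{n\ge0}\sum_{\pi\in\Des_n}w(\infty\,\pi\,0)\frac{x^n}{n!}.
\]
Below, $[A]$ is $1$ if the statement $A$ holds and $0$ otherwise.

\begin{lem}\label{l-cut}
If $(a+z)(b-z)=p$, then
\[
V-(b-z)e^{zx}U=\frac{be^{zx}+ze^{-bx}}{b+z}.
\]
\end{lem}

\begin{proof}
The coefficient of $x^n/n!$ in $e^{zx}U$ is $\sum_{\pi\in\Sym_n}c(\pi)$, where
$c(\pi)$ is the sum of $w(\infty\,\tau\,\infty)z^{|\rho|}$ over all factorizations
$\pi=\tau\rho$ into a nonempty desarrangement $\tau$ and a possibly empty
decreasing word $\rho$.

Suppose that $\pi$ is not decreasing. Write $\pi=\sigma\delta$, where $\delta$ is
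the longest decreasing suffix, and let $\ell=|\delta|$. The candidates for $\tau$
are $\sigma$ followed by the first $j$ letters of $\delta$, for $0\le j\le\ell$.
They all have the same first ascent as $\pi$, so $c(\pi)=0$ unless $\pi$ is a
desarrangement. If it is one, then every $j$ occurs. The letters of $\sigma$
always contribute $w(\infty\,\sigma\,\infty)$, since $\sigma$ is always followed
by a letter larger than its last. The other $j$ letters contribute $1$ if $j=0$,
$a$ if $j=1$, and $pb^{j-2}$ if $j\ge2$. Now
\[
(b-z)\Bigl(z^\ell+az^{\ell-1}+p\sum_{j=2}^{\ell}b^{j-2}z^{\ell-j}\Bigr)
=pz^{\ell-1}+p(b^{\ell-1}-z^{\ell-1})=pb^{\ell-1},
\]
which is what $\delta$ contributes to $w(\infty\,\pi\,0)$. Hence
$(b-z)c(\pi)=w(\infty\,\pi\,0)$.

Thus only the decreasing permutations survive in $V-(b-z)e^{zx}U$. The one of
length $n\ge0$ contributes
\[
[n\text{ even}]\,b^n-(b-z)\sum_{\substack{2\le j\le n\\ j\text{ even}}}b^{j-1}z^{n-j}
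=\frac{bz^n+z(-b)^n}{b+z},
\]
because the sum, multiplied by $b^2-z^2$, telescopes to $b^{n+1}-bz^n$ for even
$n$ and to $b^nz-bz^n$ for odd $n$.
\end{proof}

There are two choices for $z$, so the lemma gives two linear equations for $U$
and $V$. It remains to solve them and specialize. Put
\[
\mu=\sqrt{(a+b)^2-4p},\quad C=\cosh\frac{\mu x}2,\quad S=\sinh\frac{\mu x}2,\quad
M=\mu C-(a+b)S,\quad \kappa=\frac{b}{p+2b(b-a)}.
\]

\begin{prop}\label{p-UV}
We have
\begin{align*}
U&=\kappa\left(\frac{\mu e^{(a-3b)x/2}+2(b-a)S}{M}-1\right),\\
V&=e^{-bx}+\kappa\left(\frac{(b-a)\mu e^{(b-a)x/2}+2pe^{-bx}S}{M}-(b-a)e^{-bx}\right).
\end{align*}
\end{prop}

\begin{proof}
The roots of $(a+z)(b-z)=p$ are $z_\pm=(b-a\pm\mu)/2$. Both satisfy
$(b+z)(2b-a-z)=b/\kappa$. So Lemma~\ref{l-cut}, before and after multiplication by
$(a+z)e^{-zx}$, reads
\begin{align*}
V-e^{-bx}&=(b-z)e^{zx}U+\kappa\bigl((b-z)+(b-a)\bigr)(e^{zx}-e^{-bx}),\\
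(a+z)e^{-zx}(V-e^{-bx})&=pU+\kappa\bigl(p+(b-a)(a+z)\bigr)(1-e^{-bx}e^{-zx}).
\end{align*}
Subtract each equation at $z_-$ from the same equation at $z_+$. With
$g=e^{(b-a)x/2}$ we have $e^{z_\pm x}=g(C\pm S)$, so this removes the terms free
of $z$ and sends
\[
z\mapsto\mu,\quad e^{zx}\mapsto2gS,\quad e^{-zx}\mapsto-2S/g,\quad
(b-z)e^{zx}\mapsto-gM,\quad (a+z)e^{-zx}\mapsto M/g.
\]
We obtain
\begin{align*}
0&=-gMU+\kappa\bigl(-gM+2(b-a)gS+\mu e^{-bx}\bigr),\\
M(V-e^{-bx})&=\kappa\bigl((b-a)\mu g+2pe^{-bx}S-(b-a)e^{-bx}M\bigr),
\end{align*}
which are the stated formulas.
\end{proof}

\subsection{The five statistics}

\begin{proof}[Proof of Theorem \ref{t-five}]
Let $\pi$ be a nonempty desarrangement. Under either padding, its first letter
becomes a double descent. Its last letter becomes a valley or double ascent in
$\infty\,\pi\,\infty$, and a peak or double descent in $\infty\,\pi\,0$. The latter
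word starts and ends by going down, so it has equally many peaks and valleys.
Therefore
\begin{gather*}
\pk(\infty\,\pi\,\infty)=\pk(\pi),\qquad \ddes(\infty\,\pi\,\infty)=\ddes(\pi)+1,\\
\pk(\infty\,\pi\,0)=\val(\pi),\qquad \dasc(\infty\,\pi\,0)=\dasc(\pi).
\end{gather*}
Also $\des(\pi)=\pk(\pi)+\ddes(\pi)+1$, since every descent after position $1$ is
at a peak or a double descent. All five series can thus be read from
Proposition~\ref{p-UV}.

For (a), take $(p,a,b)=(t,1,t)$, so that $\kappa=1/(2t-1)$ and $\mu=1-t$. Writing
$E=e^{(t-1)x}$, we have $M=e^{\mu x/2}(E-t)$ and $2S=e^{\mu x/2}(1-E)$, so
\[
D^{\des}=1+U=1+\frac1{2t-1}\left(\frac{(1-t)(e^{-tx}-1+E)}{E-t}-1\right).
\]
For (b) and (c), take $(p,a,b)=(t,1,1)$, so that $\kappa=1/t$ and $\mu=2\beta$.
Then
\[
D^{\pk}=1+U=1-\frac1t+\frac{\mu e^{-x}}{tM}
\qquad\text{and}\qquad
D^{\val}=V=\frac{\mu Ce^{-x}}{M}.
\]
For (d) and (e), take $(p,a,b)=(1,t,1)$ and $(1,1,t)$, respectively. In both cases
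$\mu=\alpha$, and
\begin{align*}
D^{\dasc}&=V=\frac{e^{-x}\bigl((2-t)M+2S\bigr)+(1-t)\alpha e^{(1-t)x/2}}{(3-2t)M},\\
D^{\ddes}&=1+\frac Ut=\frac{2(1-t)(tM+S)-\alpha e^{(1-3t)x/2}}{(2t(1-t)-1)M}.
\end{align*}
Writing out $E$ and $M$ gives (a)--(e).
\end{proof}

\subsection{Joint distributions}

Although they are not needed for the main results, the two joint distributions in
\cite{BCHSZ} also follow without the run theorem. Taking $(p,a,b)=(st,1,t)$ gives
\cite[Theorem 2.5]{BCHSZ} at once:
\[
\sum_{n\ge0}\sum_{\pi\in\Des_n}s^{\pk(\pi)}t^{\des(\pi)}\frac{x^n}{n!}
=1+U=\frac{(3-s-2t)M+2(1-t)S-\mu e^{(1-3t)x/2}}{(2-s-2t)M}.
\]

The other involves Foata and Han's statistic $\pix(\pi)$, the length of the
increasing word in the unique factorization of $\pi$ as an increasing word
followed by a desarrangement. If the maximal decreasing runs of $\pi$ begin with
$k$ runs of length $1$ and then one of length $\ell\ge2$, this length is
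$k+[\ell\text{ odd}]$. If $\pi$ is increasing, it is $|\pi|$. The next formula,
over a common denominator, is \cite[Theorem 2.6]{BCHSZ}.

\begin{prop}
The series $P_s:=\sum_{n\ge0}\sum_{\pi\in\Sym_n}s^{\pix(\pi)}t^{\des(\pi)}x^n/n!$
equals
\[
\frac{1-t}{e^{(t-1)x}-t}\left(1+\frac{1-s}{1-2t}
\left(t\,\frac{e^{(s-t)x}-1}{s-t}+(1-t)\frac{e^{(s+t-1)x}-1}{1-s-t}\right)\right).
\]
\end{prop}

\begin{proof}
Let $N_s=(e^{(t-1)x}-t)P_s$. Write a nonempty permutation as $\sigma\delta$ as
before, now allowing $\sigma$ to be empty, and let $\tau_j$ be $\sigma$ followed by
the first $j$ letters of $\delta$. Its contribution to $N_s$ is
\[
t^{\des(\sigma)}\Bigl(s^{\pix(\tau_0)}(t-1)^\ell
+\sum_{j=1}^\ell s^{\pix(\tau_j)}t^{j-1}(t-1)^{\ell-j}-s^{\pix(\tau_\ell)}t^\ell\Bigr).
\]
This telescopes to $0$ when the powers of $s$ agree, as they do if $s=1$ or if
$\sigma$ is not increasing. If $\sigma$ is increasing of length $k$, then
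$\pix(\tau_j)=k+[j\text{ odd}]$, so the contribution has the form
$s^k(1-s)h_\ell(t)$. There are $\binom{k+\ell-1}{k}$ such permutations, as
$\delta$ must start with the largest letter. At $s=0$ only $k=0$ remains, and so
$\partial_xN_s=(1-s)e^{sx}\,\partial_xN_0$. Theorem~\ref{t-five}(a) gives
$\partial_xN_0=(1-t)(te^{-tx}-(1-t)e^{(t-1)x})/(1-2t)$. Now integrate, using
$N_s=1-t$ at $x=0$.
\end{proof}

\section{Pattern avoidance}\label{s-pa}

Fix a nonempty $\Pi\subseteq\Sym_3$, and abbreviate $d_n=d_n(\Pi)$ and
$s_n=s_n(\Pi)$. We always have $d_0=1$, $d_1=0$, and $d_2=1$. The answers involve
the Catalan numbers $C_n$, the Fibonacci numbers $f_n$ (with $f_1=f_2=1$), the
Jacobsthal numbers $J_n=(2^n-(-1)^n)/3$, and the Fine numbers, given by $F_1=1$
and $C_n=2F_{n+1}+F_n$ for $n\ge1$. The following is the enumeration in
\cite[Sections 3.1--3.4]{BCHSZ}.

\begin{thm}\label{t-pa}
Let $n\ge3$. If $\Pi$ appears in Table~\ref{tb-pa}, then $d_n$ is given by the last
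column. Otherwise $\Pi$ contains one of the four sets below, for which:
\begin{enumerate}
\item[\normalfont(a)] $\Des_n(213,312)$ is $\{n\cdots21\}$ for even $n$ and is empty
for odd $n$;
\item[\normalfont(b)] $\Des_n(213,321)=\{n12\cdots(n-1)\}$;
\item[\normalfont(c)] $\Des_n(132,312,321)=\{2134\cdots n\}$;
\item[\normalfont(d)] $\Des_n(123,321)$ is empty for $n\ge5$.
\end{enumerate}
\end{thm}

For $n\ge4$, the patterns of length 3 in the permutations of (a), (b), and (c) are
$\{321\}$, $\{123,312\}$, and $\{123,213\}$, respectively. The permutation is counted
by $d_n$ exactly when $\Pi$ contains none of its patterns. (Propositions 3.4 and
3.5 of \cite{BCHSZ} state this rule for $n=3$ too, but there $123$ must be
disregarded; for example, $d_3(123,213,321)=1$.)

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|>{\raggedright\arraybackslash}p{2.3in}|l|l|}
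\hline
 & $\Pi$ & $d_n+d_{n+1}$ & $d_n$\\
\hline\hline
I & $\{213\}$, $\{312\}$ & $C_n$ & $\sum_{k=1}^{n-1}(-1)^{n-k-1}C_k$\\
\cline{2-4}
 & $\{123,213\}$, $\{132,213\}$, $\{213,231\}$, $\{132,312\}$, $\{231,312\}$ & $2^{n-1}$ & $J_{n-1}$\\
\cline{2-4}
 & $\{123,312\}$ & $\binom n2+1$ & $\lceil(n-1)^2/4\rceil$\\
\cline{2-4}
 & $\{123,132,213\}$ & $f_{n+1}$ & $f_{n-1}$\\
\cline{2-4}
 & $\{123,213,231\}$, $\{132,213,231\}$, $\{123,132,312\}$, $\{123,231,312\}$, $\{132,231,312\}$ & $n$ & $\lfloor n/2\rfloor$\\
\cline{2-4}
 & $\{123,132,213,231\}$, $\{123,132,231,312\}$ & $2$ & $1$\\
\hline\hline
II & $\{132,231\}$ & $2^{n-1}+d_n$ & $2^{n-2}$\\
\cline{2-4}
 & $\{123,132,231\}$ & $n+[n\text{ even}]$ & $n-1$ ($n$ odd), $1$ ($n$ even)\\
\cline{2-4}
 & $\{123,231\}$ & $\binom n2+1+\lfloor n/2\rfloor$ & $\frac{2n(n-1)+(5-2n)(-1)^n+3}{8}$\\
\cline{2-4}
 & $\{123,132\}$ & $J_{n+1}$ & $\frac{2^{n+1}+(7-3n)(-1)^n}{9}$\\
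\hline\hline
III & $\{123\}$, $\{132\}$, $\{231\}$ & & $F_{n+1}$\\
\hline\hline
IV & $\{321\}$ & & $C_{n-1}$\\
\cline{2-4}
 & $\{231,321\}$ & & $2^{n-2}$\\
\cline{2-4}
 & $\{312,321\}$ & & $2^{n-3}$\\
\cline{2-4}
 & $\{231,312,321\}$ & & $f_{n-1}$\\
\cline{2-4}
 & $\{132,321\}$, $\{132,231,321\}$ & & $n-1$\\
\hline
\end{tabular}
\caption{The numbers $d_n(\Pi)$, grouped by method of proof.}\label{tb-pa}
\end{table}

The cases are exhaustive. A set without $321$ contains both of $213$ and $312$
(part (a)), exactly one (Group I), or neither (Groups II and III). A set with
$321$ that escapes (b)--(d) is $\{321\}$ together with a subset of
$\{132,231\}$ or of $\{231,312\}$ (Group IV).

\subsection{Preliminaries}

We use the following values of Simion and Schmidt \cite{SS}, valid for $n\ge1$
when $\{123,321\}\not\subseteq\Pi$.
\begin{itemize}
\item If $|\Pi|=1$, then $s_n=C_n$.
\item If $|\Pi|=2$, then $s_n=2^{n-1}$, except that $s_n=\binom n2+1$ for
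$\{123,231\}$, $\{123,312\}$, $\{132,321\}$, and $\{213,321\}$.
\item If $|\Pi|=3$, then $s_n=n$, except that $s_n=f_{n+1}$ for $\{123,132,213\}$
and $\{231,312,321\}$.
\item If $|\Pi|=4$ and $n\ge2$, then $s_n=2$.
\end{itemize}

A nonempty desarrangement has $\pi_1>\pi_2$. Each later letter forms a $213$,
$312$, or $321$ with these two, according as its value is above, between, or below
theirs. Hence, as in \cite[Lemma 3.1]{BCHSZ},
\begin{equation}\label{e-start}
\text{avoiding $213$, $312$, $321$ forces $\pi_1=|\pi|$,\ \ $\pi_1=\pi_2+1$,\ \ $\pi_2=1$, respectively.}
\end{equation}
A desarrangement that is not decreasing has a valley at its first ascent, and so
contains $213$ or $312$. This proves Theorem~\ref{t-pa}(a).

\subsection{Inserting a first letter}

The two insertions in the next proof are those of
\cite[Lemmas 3.11 and 3.12]{BCHSZ}. The point is that they respect every set in
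Group I.

\begin{lem}\label{l-first}
Let $n\ge1$ and $321\notin\Pi$.
\begin{enumerate}
\item[\normalfont(a)] If $312\notin\Pi$, then $d_n+d_{n+1}=s_n+e_n$, where $e_n$
counts the members of $\Des_{n+1}(\Pi)$ that do not begin with $n+1$.
\item[\normalfont(b)] If $\Pi$ contains exactly one of $213$ and $312$, then
$d_n+d_{n+1}=s_n$.
\end{enumerate}
\end{lem}

\begin{proof}
Placing a letter larger than $\pi_1$ in front of $\pi$ raises $m(\pi)$ by one.
Placing $n+1$ there can create only $312$ or $321$. So in (a), the members of
$\Des_{n+1}(\Pi)$ that begin with $n+1$ correspond to the $s_n-d_n$
non-desarrangements in $\Sym_n(\Pi)$. This also proves (b) when $213\in\Pi$, since
then $e_n=0$ by \eqref{e-start}.

If $312\in\Pi$, place in front a letter just above $\pi_1$ in value, and relabel.
By \eqref{e-start}, every member of $\Des_{n+1}(\Pi)$ arises in this way from a
unique non-desarrangement in $\Sym_n(\Pi)$. An occurrence of a pattern that was
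previously absent must use both of the first two letters. They are decreasing and
consecutive in value, so the pattern is $213$ or $321$, and neither is in $\Pi$.
\end{proof}

Let $n\ge2$. Part (b) gives the column $d_n+d_{n+1}$ of Table~\ref{tb-pa} for
Group I. For Group II we need $e_n$, which counts the $\Pi$-avoiding permutations
$\tau\,(n+1)\,\rho$ with $\tau$ a nonempty desarrangement (compare
\cite[Theorems 3.19 and 3.20]{BCHSZ}). If $123\in\Pi$, then $\tau$ is decreasing, of
even length $j\ge2$.
\begin{itemize}
\item If $132,231\in\Pi$, then $\rho$ is empty. Neither pattern ends with its
largest letter, so $e_n=d_n$ for $\{132,231\}$, and $e_n=[n\text{ even}]$ for
$\{123,132,231\}$.
\item If $\Pi=\{123,231\}$, then $\rho$ lies above $\tau$ in value and must
decrease. Each $j$ gives one permutation, which avoids $\Pi$, so
$e_n=\lfloor n/2\rfloor$.
\item If $\Pi=\{123,132\}$, then $\rho$ lies below $\tau$. Any
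$\rho\in\Sym_{n-j}(\Pi)$ is allowed, since both patterns begin with their smallest
letter. Hence $s_n+e_n=s_n+s_{n-2}+s_{n-4}+\cdots=J_{n+1}$, where $s_0=1$.
\end{itemize}
In Groups I and II, each formula in the last column equals $1$ at $n=2$, and its
values at $n$ and $n+1$ add up to the entry beside it. (For $\{123,312\}$ the two
ceilings add $3/4$ in total, and for $\{123,231\}$ both sides are
$(2n^2+3+(-1)^n)/4$.) Both groups follow by induction.

\subsection{The Fine numbers}

The next lemma is a form of the usual generating tree for the Catalan numbers
\cite{We}. For $\sigma=123$, the distribution of the first ascent was found by
Connolly, Gabor, and Godbole \cite{CGG}.

\begin{lem}\label{l-tree}
Let $\sigma\in\{123,132,231\}$ and $n\ge1$. There is a map
$\Sym_{n+1}(\sigma)\to\Sym_n(\sigma)$ under which each $\pi$ has exactly $m(\pi)+1$
preimages, with first ascents $1,2,\dots,m(\pi)+1$.
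\end{lem}

\begin{proof}
Each map deletes one letter and relabels the rest. We recover the preimages by
inserting a letter after the first $j$ letters of $\pi$.

For $123$, delete the largest letter. Inserting a new largest letter creates no
$123$ exactly when $0\le j\le m(\pi)$. The first ascent becomes $j$ if $j\ge1$, and
$m(\pi)+1$ if $j=0$.

For $231$, delete the smallest letter. Inserting a new smallest letter creates no
$231$ exactly when $0\le j\le m(\pi)$, and the first ascent becomes $j+1$.

For $132$, delete the letter $c$ at the first ascent. The letter $c+1$ is a
neighbor of $c$: the letters up to $c$ decrease, and if $c+1$ lay to the right but
not next to $c$, then $c$, its successor, and $c+1$ would form a $132$. So every
preimage is obtained, for some $0\le j\le m(\pi)$, by inserting a letter just below
its smallest neighbor in value. Conversely, each such insertion has first ascent
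$j+1$ and creates no $132$. Indeed, a new occurrence would use both $c$ and $c+1$,
which are adjacent in position and value, and so would play the roles of $2$ and
$3$. But no smaller letter precedes $c$.
\end{proof}

The sum of $(-1)^m$ over the preimages of $\pi$ is $-1$ if $\pi$ is a desarrangement
and $0$ otherwise. Its sum over all of $\Sym_{n+1}(\sigma)$ is $2d_{n+1}-C_{n+1}$.
Therefore $C_{n+1}=2d_{n+1}+d_n$. Since $d_1=0=F_2$, we get $d_n=F_{n+1}$, which
settles Group III.

\subsection{Restrictions that include 321}

Let $321\in\Pi$ and $n\ge3$. By \eqref{e-start}, $\Des_n(\Pi)$ consists of the
$\Pi$-avoiding permutations of the form $k\,1\,\rho$. We argue as in
\cite[Theorems 3.7, 3.13, and 3.16]{BCHSZ}, noting that each argument works with or
without $231$.
\begin{itemize}
\item A letter $1$ in position $2$ belongs to no $231$ or $321$. Deleting it gives
$d_n=s_{n-1}$ for $\{321\}$ and $\{231,321\}$.
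\item If $312\in\Pi$, then $k=2$. Neither letter of an initial $21$ belongs to a
$231$, $312$, or $321$, since these patterns end lower than they begin. Deleting
both gives $d_n=s_{n-2}$ for $\{312,321\}$ and $\{231,312,321\}$.
\item If $132\in\Pi$, then $\rho$ is increasing. All $n-1$ choices of $k$ give
permutations that avoid $132$, $231$, and $321$, and only $k=2$ avoids $312$. This
completes Group IV and proves (c).
\item If $213\in\Pi$, then $k=n$, and $\rho$ must increase to avoid $321$. This
proves (b).
\item If $123\in\Pi$, then $\rho$ is decreasing, so it has at most two letters.
This proves (d).
\end{itemize}
The proof of Theorem~\ref{t-pa} is complete.\qed

\end{document}
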